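\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\renewcommand{\baselinestretch}{1.15}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title{Newton curves and a curvature based Newton method\\ for tensor $Z$-eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The feasible Newton methods of Li, Bai and Xu for tensor $Z$-eigenpairs switch to another direction when the Newton direction fails. We ask whether the Newton direction alone leads to an eigenvector, if it is followed continuously and may be reversed. For symmetric tensors of order $m$ and dimension $n$, we show that it does so for every tensor and almost every initial point if and only if $m=2$ or $n\le3$. In dimension three the reason is the curvature of the sphere. There symmetry is not needed, and the mean length of the path is at most $\pi m/2$ for every tensor. In every odd dimension, an explicit correction of the Newton direction restores convergence, with a length bound depending only on $m$ and $n$. We obtain a feasible Newton method with no merit function and no line search. For every real tensor of odd dimension, symmetric or not, it converges to a $Z$-eigenvector from almost every initial point. If the limit is nondegenerate, it eventually takes unit Newton steps and converges quadratically.
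\end{abstract}

\section{Introduction}\label{intro}

For integers $m,n\ge2$, let $\R^{[m,n]}$ be the space of real tensors $\A=(a_{i_1\ldots i_m})$ of order $m$ and dimension $n$, and let $\mathbb{S}^{[m,n]}$ be the subspace of symmetric ones. For $x\in\R^n$ we write
\[
(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},\qquad \A x^m=x^T\A x^{m-1}.
\]
The unit sphere of $\R^n$ is denoted by $\B$.

\begin{definition}{\rm(\cite{Lim05,Qi05})}
A pair $(x,\lambda)\in\B\times\R$ with $\A x^{m-1}=\lambda x$ is a $Z$-eigenpair of $\A$, and $x$ is a $Z$-eigenvector.
\end{definition}

Thus the $Z$-eigenvectors are the zeros on $\B$ of the tangent vector field
\[
F(x)=\A x^{m-1}-\A x^m\cdot x .
\]
Let $Q_x=I-xx^T$, and let $H(x)$ be the restriction of $Q_xF'(x)$ to $x^\perp$. We call an eigenvector \emph{nondegenerate} if $H$ is nonsingular there. The feasible Newton direction and the corresponding step are
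\begin{equation}\label{newton}
d(x)=-H(x)^{-1}F(x)\in x^\perp,\qquad x(\alpha)=\frac{x+\alpha d}{\|x+\alpha d\|}.
\end{equation}

Several kinds of convergence guarantees are known for this problem. Some rest on a special structure of the tensor. For example, Kolda and Mayo \cite{KM11} analysed a shifted power method for symmetric tensors, and Kuo et al.\ \cite{KLL17} gave a continuation method for nonnegative tensors. Some concern homotopies, which leave the given problem and carry an extra parameter. Chen et al.\ \cite{CHZ16} computed eigenpairs along complex paths, and the probability one homotopies of Chow et al.\ \cite{CMY78} apply to vector fields on spheres. For the Newton direction (\ref{newton}) itself, Jaffe et al.\ \cite{JWN18} proved local quadratic convergence in the symmetric case and pointed out the lack of a global guarantee. Li, Bai and Xu \cite{LBX22} globalized it by a line search on $\phi(x)=\frac1m\A x^m$ or on $\theta(x)=\frac12\|F(x)\|^2$; see \cite{BFF20} for the globalization of Newton's method on general manifolds. Both methods of \cite{LBX22} keep a gradient or Levenberg--Marquardt direction in reserve, and their convergence theorems assume an accumulation point at which the second order sufficient condition holds. That paper ends by asking for a method for non-symmetric tensors.

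We ask whether a reserve direction is needed at all: \emph{does the curve that follows the direction (\ref{newton}) lead to an eigenvector?} To let the curve cross the set where $H$ is singular, we clear the denominator in (\ref{newton}). This device is due to Branin \cite{Br72} and Smale \cite{Sm76}.

\begin{definition}\label{def:curve}
The Newton field of $\A$ is the smooth tangent field
\[
X=-\adj(H)F
\]
on $\B$, where $\adj$ denotes the adjugate. The Newton curve through $x_0\in\B$ is the solution $x(t)$, $t\in\R$, of $\dot x=X(x)$, $x(0)=x_0$.
\end{definition}

Wherever $d$ exists we have $X=\det(H)\,d$. For equations in Euclidean space the answer to our question is negative already in the plane \cite{Bre72}, and the theorems of Smale and Hirsch \cite{Sm76,HS79} require conditions on the boundary or at infinity and special initial points. On the sphere, Mahony and Absil \cite{MA03} studied the Newton flow for symmetric matrices. We know of no result for $m\ge3$. We prove the following.

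\begin{itemize}
\item For every tensor of dimension three, the Newton curve through almost every point converges to a $Z$-eigenvector. Its mean length is at most $\pi m/2$ (Corollary \ref{cor:three}), and linear growth in $m$ does occur.
\item For every $m\ge3$ and $n\ge4$, there are open sets of symmetric tensors and of initial points for which the Newton curve stays away from all eigenvectors in both time directions. This gives a complete answer for symmetric tensors (Theorem \ref{th:class}).
\item In every odd dimension, a corrected Newton field leads almost every point to an eigenvector (Theorem \ref{th:flow}). It yields an iteration that uses only $F(x_k)$ and $H(x_k)$, converges from almost every initial point for every tensor, and does so quadratically at nondegenerate limits (Theorem \ref{th:alg}).
\end{itemize}

To our knowledge, the last item is the first global guarantee for a feasible Newton method for this problem that assumes no symmetry, sign pattern or regularity. Two of our tools are classical. Proposition \ref{prop:div} is in substance Chern's transgression formula \cite{Ch44} for the round sphere, which we prove directly with the Newton transformations of Reilly \cite{Re73}. Deducing almost everywhere convergence from a positive divergence is the idea of Rantzer \cite{Ra01}; see \cite{VM08} for discrete time. Our starting point is the observation that, in dimension three, Chern's form defines precisely the Newton curves.

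Section \ref{sec:flow} treats the flow in odd dimension, and Section \ref{sec:class} classifies the pairs $(m,n)$. The algorithm is given in Section \ref{sec:alg}. Section \ref{sec:ex} contains two examples, and Section \ref{sec:con} concludes.

We put $N=n-1$, $r(x)=\|F(x)\|$ and $\Omega=\{x\in\B\mid r(x)>0\}$. If $F$ vanishes on all of $\B$, every point is an eigenvector. We exclude this case, so that $\Omega$ has full measure. The symbol $\E$ denotes the mean for the uniform probability measure on $\B$. The symbols $\nabla$ and $\Div$ denote the covariant derivative and the divergence on $\B$; in particular $\nabla_wF=Hw$ for $w\in x^\perp$. Finally,
\[
D=1+(m-1)+\cdots+(m-1)^{n-2}.
\]

\section{A Newton flow for tensors of odd dimension}\label{sec:flow}

In this section $\A$ need not be symmetric. By the definition of $X$,
\begin{equation}\label{parallel}
\nabla_XF=HX=-\det(H)\,F .
\end{equation}
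Hence the unit vector $F/r$ is parallel along each Newton curve in $\Omega$. For a map of the plane, the same computation makes the angle of $F$ a conserved quantity, and a nondegenerate extremum of this angle is surrounded by closed Newton curves. On the sphere in $\R^3$, parallel transport around a simple loop rotates vectors by the enclosed area. A closed Newton curve must therefore bisect the sphere, and there can be at most one. We now turn this observation into a differential identity.

\subsection{A corrected Newton field and its divergence}

Define scalars $\sigma_p$ and operators $T_p$ on $x^\perp$ by
\[
\det(H+tI)=\sum_{p=0}^N\sigma_pt^{N-p},\qquad \adj(H+tI)=\sum_{p=0}^{N-1}T_pt^{N-1-p},\qquad T_N=0 .
\]
Then $T_0=I$ and $T_{N-1}F=-X$. Multiplying the second expansion by $H+tI$, and using $\frac{d}{dt}\det(H+tI)=\tr\adj(H+tI)$, we get
\begin{equation}\label{recur}
T_{p+1}=\sigma_{p+1}I-HT_p,\qquad \tr(HT_p)=(p+1)\sigma_{p+1},\qquad 0\le p\le N-1 .
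\end{equation}

\begin{lemma}\label{lem:div}
For $n\ge3$ and $1\le p\le N-1$,
\[
\Div(T_pF)=(p+1)\sigma_{p+1}-(N-p)F^TT_{p-1}F .
\]
\end{lemma}

\begin{proof}
We use an orthonormal frame, write $H^j_i=\nabla_iF^j$, and sum over repeated indices. In terms of the generalized Kronecker symbol,
\[
(T_p)^i_j=\frac{\partial\sigma_{p+1}}{\partial H^j_i}=\frac1{p!}\,\delta^{i\,i_1\ldots i_p}_{j\,j_1\ldots j_p}H^{j_1}_{i_1}\cdots H^{j_p}_{i_p}.
\]
Therefore
\[
\nabla_i(T_p)^i_j=\frac1{(p-1)!}\,\delta^{i\,i_1\ldots i_p}_{j\,j_1\ldots j_p}\big(\nabla_iH^{j_1}_{i_1}\big)H^{j_2}_{i_2}\cdots H^{j_p}_{i_p}.
\]
Only the part of $\nabla_iH^{j_1}_{i_1}$ that is antisymmetric in $(i,i_1)$ contributes. Since $\B$ has curvature one, the Ricci identity reads
\begin{equation}\label{ricci}
\nabla_iH^j_l-\nabla_lH^j_i=F_l\delta^j_i-F_i\delta^j_l .
\end{equation}
So we may replace $\nabla_iH^{j_1}_{i_1}$ by $-F_i\delta^{j_1}_{i_1}$. Contracting one pair of indices in the Kronecker symbol produces the factor $N-p$, and we obtain $\nabla_i(T_p)^i_j=-(N-p)F_i(T_{p-1})^i_j$. The lemma follows from $\Div(T_pF)=F^j\nabla_i(T_p)^i_j+\tr(T_pH)$ and (\ref{recur}).
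\end{proof}

For the rest of this section $n$ is odd, so $N$ is even. On $\Omega$ we define the \emph{corrected Newton field}
\begin{equation}\label{Vint}
V=-\frac12\int_{-\infty}^{\infty}\frac{\adj(H+tI)F}{(r^2+t^2)^{n/2}}\,dt .
\end{equation}
It is a signed average of the shifted Newton directions $-(H+tI)^{-1}F$. Odd powers of $t$ integrate to zero, and the substitution $t=r\tan\vartheta$ gives
\begin{equation}\label{Vsum}
V=-\sum_{p=1,3,\ldots,N-1}c_p\,\frac{T_pF}{r^{p+1}},\qquad c_p=\frac{(p-1)!!\,(N-p-2)!!}{(N-1)!!},
\end{equation}
where $0!!=(-1)!!=1$. The last term is a positive multiple of $X$. For instance,
\begin{equation}\label{Vlow}
V=\frac{X}{r^2}\quad(n=3),\qquad V=\frac{2X}{3r^4}+\frac{HF-\tr(H)F}{3r^2}\quad(n=5).
\end{equation}

\begin{proposition}\label{prop:div}
For odd $n$ and every $\A\in\R^{[m,n]}$, we have $\Div V=1$ on $\Omega$.
\end{proposition}

\begin{proof}
Put $q_p=F^TT_pF/r^{p+2}$, so that $q_0=1$ and $q_N=0$. The derivative of $r$ along $w$ is $F^THw/r$. By Lemma \ref{lem:div} and (\ref{recur}),
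\begin{align*}
\Div\frac{T_pF}{r^{p+1}}&=(p+1)\frac{F^T(\sigma_{p+1}I-HT_p)F}{r^{p+3}}-(N-p)q_{p-1}\\
&=(p+1)q_{p+1}-(N-p)q_{p-1}.
\end{align*}
We have $(N-1)c_1=1$, and $(N-p-2)c_{p+2}=(p+1)c_p$ for odd $p\le N-3$. Hence the sum telescopes to $\Div V=q_0-Nc_{N-1}q_N=1$.
\end{proof}

\subsection{Global convergence and the length of the path}

The field $V$ may be unbounded near the eigenvectors. Nevertheless its mean size has a bound that does not depend on the tensor. We use the theorem of Cartwright and Sturmfels \cite[Theorem 1.2]{CS13}: a generic tensor of order $m$ and dimension $N$ has exactly $1+(m-1)+\cdots+(m-1)^{N-1}=D$ complex eigenvectors up to scaling. In particular, the tensors in $\R^{[m,N]}$ with at most $2D$ $Z$-eigenpairs are dense.

\begin{lemma}\label{lem:crofton}
For odd $n$ and every $\A\in\R^{[m,n]}$, we have $\E\|V\|\le\pi D/2$.
\end{lemma}

\begin{proof}
Let $v_j$ be the volume of the unit $j$-sphere, and set $V=0$ outside $\Omega$. Fix $u\in\B$ and let $\Sigma=\B\cap u^\perp$. On $(\Sigma\cap\Omega)\times\R$ define
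\[
G(x,t)=F(x)+tx,\qquad \nu=G/\|G\|\in\B .
\]
Note that $\|G\|^2=r^2+t^2$. Let $w_1,\ldots,w_{N-1}$ be an orthonormal basis of the tangent space of $\Sigma$ at $x$. We have $\partial_tG=x$, while modulo $x$ we have $G\equiv F$ and $\partial_{w_i}G\equiv(H+tI)w_i$. By Cramer's rule in the orthonormal basis $u,w_1,\ldots,w_{N-1}$ of $x^\perp$, the absolute Jacobian of $\nu$ is
\[
\frac{|\det(G,\partial_tG,\partial_{w_1}G,\ldots,\partial_{w_{N-1}}G)|}{\|G\|^n}=\frac{|u^T\adj(H+tI)F|}{(r^2+t^2)^{n/2}} .
\]
So (\ref{Vint}) and the area formula give
\begin{equation}\label{area}
\int_\Sigma|u^TV|\le\frac12\int_\B\#\nu^{-1}(b)\,db .
\end{equation}

By Sard's theorem, for almost every $b$ both $b$ and $-b$ are regular values of $\nu$, and $u^Tb\ne0$. Fix such a $b$, and let $\Pi$ be the projection onto $u^\perp$ along $b$. The map $x\mapsto\Pi\A x^{m-1}$ of $u^\perp\cong\R^N$ is given by a tensor $\mathcal C\in\R^{[m,N]}$, and
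\[
\Pi G(x,t)=\mathcal Cx^{m-1}-\mu x,\qquad \mu=\A x^m-t .
\]
If $\nu(x,t)=\pm b$, then $\Pi G=0$, so $(x,\mu)$ is a $Z$-eigenpair of $\mathcal C$. At such a point the differential of $\Pi G$ is $\|G\|\,\Pi\circ d\nu$. It is invertible, because $\Pi$ maps $b^\perp$ isomorphically onto $u^\perp$. By the implicit function theorem, any finite set of these eigenpairs persists under small perturbations of $\mathcal C$. Hence $\#\nu^{-1}(b)+\#\nu^{-1}(-b)\le2D$, and the right side of (\ref{area}) is at most $Dv_N/2$.

Now let $(x,u)$ be a uniformly distributed orthonormal pair. Conditioning on $u$ shows that the mean of $|u^TV(x)|$ is at most $Dv_N/(2v_{N-1})$. The mean absolute value of one coordinate of a uniform unit vector in $\R^N$ is
\[
\frac{\Gamma(N/2)}{\sqrt\pi\,\Gamma((N+1)/2)}=\frac{v_N}{\pi v_{N-1}} .
\]
Conditioning on $x$ therefore shows that the mean of $|u^TV(x)|$ equals $\frac{v_N}{\pi v_{N-1}}\E\|V\|$. Comparing the two completes the proof.
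\end{proof}

Let $\Phi_t$ be the local flow of $V$ in $\Omega$. For $x\in\Omega$, let $[0,\tau(x))$ be the maximal forward interval of existence of $\Phi_t(x)$, and let $L(x)$ be the length of this forward trajectory.

\begin{theorem}\label{th:flow}
Let $n$ be odd and $\A\in\R^{[m,n]}$. For almost every $x\in\B$, the point $\Phi_t(x)$ converges to a $Z$-eigenvector of $\A$ as $t\to\tau(x)$. Moreover,
\[
\E\,\tau\le1\qquad\mbox{and}\qquad \E\,L\le\pi D/2 .
\]
\end{theorem}

\begin{proof}
The set $S_t=\{x\in\Omega\mid\tau(x)>t\}$ is open, and $\Phi_t$ maps it diffeomorphically onto a subset of $\Omega$. By Proposition \ref{prop:div} and Liouville's formula, the Jacobian of this map is $e^t$. Hence, for every measurable $\psi\ge0$,
\begin{equation}\label{occup}
\int_\Omega\int_0^{\tau(x)}\psi(\Phi_t(x))\,dt\,dx=\int_0^\infty e^{-t}\int_{\Phi_t(S_t)}\psi(y)\,dy\,dt\le\int_\Omega\psi(y)\,dy .
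\end{equation}
The choices $\psi=1$ and $\psi=\|V\|$ give the two bounds, the second by Lemma \ref{lem:crofton}. So $\tau(x)$ and $L(x)$ are finite for almost every $x$. Since $L(x)$ is finite, the trajectory has a limit in $\B$. Since $\tau(x)$ is finite and maximal, this limit is not in $\Omega$.
\end{proof}

For $n=3$ we have $D=m$. By (\ref{Vlow}), the fields $V$ and $X$ have the same oriented trajectories in $\Omega$, and $X$ vanishes outside $\Omega$. So no correction is present, and we get the following.

\begin{corollary}\label{cor:three}
Let $\A\in\R^{[m,3]}$. For almost every $x_0\in\B$, the Newton curve through $x_0$ converges to a $Z$-eigenvector as $t\to+\infty$. The mean length of its forward half is at most $\pi m/2$.
\end{corollary}

The eigenvectors are allowed to be degenerate or non-isolated, and no condition number enters these bounds.

\section{Newton curves of symmetric tensors}\label{sec:class}

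In this section we return to the uncorrected field $X$, and $n$ has either parity. We begin with matrices. This case is essentially the Rayleigh quotient flow of \cite{MA03}, and we include a proof for completeness.

\begin{proposition}\label{prop:matrix}
Let $\A\in\mathbb S^{[m,n]}$ with $m=2$ or $n=2$. For almost every $x_0$, the Newton curve through $x_0$ converges to a $Z$-eigenvector as $t\to+\infty$.
\end{proposition}

\begin{proof}
If $n=2$, then $X=-F$ is the negative gradient of $\phi$ on a circle, and every trajectory converges to a zero.

Let $m=2$, let $A$ be the matrix, and put $\lambda=x^TAx$ and $\chi(a)=\det(A-aI)$. With respect to $\R x\oplus x^\perp$,
\[
A-\lambda I=\begin{pmatrix}0&F^T\\F&H\end{pmatrix}.
\]
Thus $\chi(\lambda)=F^TX$ and $\adj(A-\lambda I)x=\det(H)x+X$. Along a Newton curve we get $\dot\lambda=2F^TX=2\chi(\lambda)$. For almost every $x_0$, we have $\chi(\lambda(0))\ne0$, and the component $x_0^a$ of $x_0$ in the eigenspace of each eigenvalue $a$ is nonzero. Then $\lambda(t)$ tends monotonically to an eigenvalue $a_*$, without meeting any eigenvalue, and
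\[
\dot x=\tfrac12\dot\lambda\,(A-\lambda I)^{-1}x-\det(H)x .
\]
So $x(t)$ is a positive multiple of $\sum_a\big|\frac{a-\lambda(0)}{a-\lambda(t)}\big|^{1/2}x_0^a$, and it converges to $x_0^{a_*}/\|x_0^{a_*}\|$.
\end{proof}

In the remaining cases we trap Newton curves between two zeros of $X$ that are not zeros of $F$. These zeros are not hyperbolic, so we need a lemma to show that the trap survives perturbation.

\begin{lemma}\label{lem:trap}
Let $z\in\B$ be a zero of the Newton field $X$ of a tensor $\bar\A$. Suppose that $z^\perp$ has an orthonormal basis $u_1,\ldots,u_N$ such that, at $z$,
\begin{description}
\item[\rm(i)] $\nabla_{u_i}X=\mu_iu_i$ with $\mu_1,\mu_2<0$ and $\mu_3=\cdots=\mu_N=0$;
\item[\rm(ii)] the vectors $F,Hu_3,\ldots,Hu_N$ are linearly independent.
\end{description}
Let $\mathcal O$ be a neighbourhood of $z$. Then, for all $(x_0,\A)$ near $(z,\bar\A)$, the Newton curve of $\A$ through $x_0$ stays in $\mathcal O$ for $t\ge0$. If instead $\mu_1,\mu_2>0$, the same holds for $t\le0$.
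\end{lemma}

\begin{proof}
Extend the basis to a smooth orthonormal frame. Write $X=\sum X_iu_i$ and $\xi=(X_1,X_2)^T$, regarded as functions of $(x,\A)$. Equation (\ref{parallel}) says that
\[
\det(H)F+\sum_{i\ge3}X_iHu_i=-X_1Hu_1-X_2Hu_2 .
\]
By (ii), the matrix with columns $F,Hu_3,\ldots,Hu_N$ has a continuous left inverse near $(z,\bar\A)$. Hence $X_i=\ell_i(x,\A)^T\xi$ for $i\ge3$, with $\ell_i$ continuous. Along a Newton curve it follows that
\[
\dot\xi=\sum_iX_i\,\partial_{u_i}\xi=M(x,\A)\,\xi
\]
with $M$ continuous, and (i) gives $M(z,\bar\A)=\mathrm{diag}(\mu_1,\mu_2)$. So there are constants $c,C>0$ and a ball $\mathcal O'\subset\mathcal O$ around $z$ in which, for all $\A$ near $\bar\A$,
\[
\frac d{dt}\|\xi\|^2\le-2c\|\xi\|^2\qquad\mbox{and}\qquad\|X\|\le C\|\xi\| .
\]
Until it leaves $\mathcal O'$, the forward curve thus has length at most $C\|\xi(x_0,\A)\|/c$. This bound tends to zero as $(x_0,\A)\to(z,\bar\A)$, so the curve never leaves $\mathcal O'$. The last assertion follows by reversing time.
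\end{proof}

\begin{theorem}\label{th:fail}
Let $m\ge3$ and $n\ge4$. There are nonempty open sets $\mathcal U\subset\mathbb S^{[m,n]}$ and $\mathcal V\subset\B$ such that, for all $\A\in\mathcal U$ and $x_0\in\mathcal V$, the Newton curve through $x_0$ satisfies
\[
\|F(x(t))\|\ge\tfrac12\qquad\mbox{for all }t\in\R .
\]
\end{theorem}

\begin{proof}
Subscripts on $x$ denote coordinates in the next formula. Define the symmetric tensor $\bar\A$ by
\[
\phi(x)=\frac1m\bar\A x^m=x_1x_n^{m-1}+\frac12x_n^{m-3}\sum_{j=2}^{N}\Big(a_jx_n+\big(m-\tfrac12\big)x_1\Big)x_j^2 ,
\]
where $a_2=-\varepsilon$, $a_3=\varepsilon$, $a_j=1$ for $j\ge4$, and $\varepsilon>0$ is small.

\emph{An invariant arc.} Consider the circle $\gamma(\vartheta)=\sin\vartheta\,e_1+\cos\vartheta\,e_n$, with the frame $u_1=\gamma'$ and $u_j=e_j$ for $2\le j\le N$. The reflections of the coordinates $2,\ldots,N$ preserve $\phi$ and fix $\gamma$. Hence along $\gamma$ the operators $H$ and $\nabla X$ are diagonal in this frame, and $F=fu_1$ with $f=(\sin\vartheta\cos^{m-1}\vartheta)'$. For $j\ge2$ the diagonal entries of $H$ are
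\[
\kappa_j(\vartheta)=\frac{\partial^2\phi}{\partial x_j^2}-m\phi
=\cos^{m-3}\vartheta\,\Big(a_j\cos\vartheta+\big(m-\tfrac12\big)\sin\vartheta\Big)-m\sin\vartheta\cos^{m-1}\vartheta ,
\]
and
\begin{equation}\label{Xcircle}
X(\gamma(\vartheta))=-f\kappa_2\kappa_3\cdots\kappa_N\,u_1 .
\end{equation}
For $|\vartheta|\le3\varepsilon$ we have $f=1+O(\varepsilon^2)$, $\kappa_j=a_j-\vartheta/2+O(\varepsilon^2)$ and $\kappa_j'=-\frac12+O(\varepsilon)$. So in this interval $\kappa_2$ and $\kappa_3$ have unique zeros $\vartheta_2<0<\vartheta_3$, and the other $\kappa_j$, $j\ge4$, are positive. Between the two zeros, $\kappa_2<0<\kappa_3$. By (\ref{Xcircle}), the Newton curve through $e_n=\gamma(0)$ tends to $z_3=\gamma(\vartheta_3)$ as $t\to+\infty$, and to $z_2=\gamma(\vartheta_2)$ as $t\to-\infty$.

\emph{The end points.} Let $j\in\{2,3\}$, and let $\mu_1,\ldots,\mu_N$ be the diagonal entries of $\nabla X$ at $z_j$. Put
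\[
K_j=\prod_{i\ge2,\ i\ne j}\kappa_i(\vartheta_j),\qquad\mbox{so that}\quad K_2>0>K_3 .
\]
From (\ref{Xcircle}) we get $\mu_1=-f\kappa_j'K_j$. Both $X$ and $\det H$ vanish at $z_j$, so differentiating (\ref{parallel}) shows that $H\nabla_{u_i}X$ is a multiple of $F$. For $i\notin\{1,j\}$ this vector is $\mu_i\kappa_iu_i$ with $\kappa_i\neq0$, and hence $\mu_i=0$. Lemma \ref{lem:div} with $p=N-1$ gives
\[
\mu_1+\mu_j=\Div X=F^TT_{N-2}F=f^2K_j ,
\]
because $u_1^TT_{N-2}u_1$ is the coefficient of $t$ in $\prod_{i\ge2}(\kappa_i+t)$. Thus $\mu_j=f(f+\kappa_j')K_j$. Both $\mu_1/K_j$ and $\mu_j/K_j$ equal $\frac12+O(\varepsilon)$. The vectors $F=fu_1$ and $Hu_i=\kappa_iu_i$, $i\notin\{1,j\}$, are independent. After relabelling the basis, Lemma \ref{lem:trap} therefore applies at $z_3$ in forward time and at $z_2$ in backward time.

\emph{Perturbation.} Let $\mathcal O$ be the open set on which $\|F\|>\frac34$ for the tensor $\bar\A$. It contains the closed arc from $z_2$ to $z_3$. Lemma \ref{lem:trap} provides open neighbourhoods $\mathcal W_j$ of $(z_j,\bar\A)$, $j=2,3$. Choose $t_0>0$ such that the Newton curve of $\bar\A$ through $e_n$ satisfies
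\[
(x(-t_0),\bar\A)\in\mathcal W_2,\qquad x([-t_0,t_0])\subset\mathcal O,\qquad (x(t_0),\bar\A)\in\mathcal W_3 .
\]
By continuous dependence, these three conditions persist for all $(x_0,\A)$ near $(e_n,\bar\A)$. The whole Newton curve then lies in $\mathcal O$, where $\|F\|\ge\frac12$ if $\A$ is close enough to $\bar\A$.
\end{proof}

Corollary \ref{cor:three}, Proposition \ref{prop:matrix} and Theorem \ref{th:fail} together answer the question of the introduction.

\begin{theorem}\label{th:class}
For $m,n\ge2$ the following are equivalent.
\begin{description}
\item[\rm(i)] For every $\A\in\mathbb S^{[m,n]}$, the Newton curve through almost every point converges to a $Z$-eigenvector as $t\to+\infty$.
\item[\rm(ii)] For almost every $\A\in\mathbb S^{[m,n]}$, the Newton curve through almost every point has a $Z$-eigenvector in its closure.
\item[\rm(iii)] $m=2$ or $n\le3$.
\end{description}
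\end{theorem}

\section{A feasible Newton method without line search}\label{sec:alg}

We now turn Theorem \ref{th:flow} into an iteration. Let $n$ be odd and $\A\in\R^{[m,n]}$. Scaling does not change the eigenvectors, so we assume that $\sum a_{i_1\ldots i_m}^2\le1$. Then $r\le1$ on $\B$. Throughout this section, the constants in $O(\cdot)$ depend only on $m$ and $n$.

Let $s(x)$ be the smallest singular value of $H(x)$, and put
\begin{equation}\label{W}
W=r^{2N}V=-\sum_{p=1,3,\ldots,N-1}c_p\,(F^TF)^{N-(p+1)/2}\,T_pF .
\end{equation}
The right side is a smooth tangent field on all of $\B$, and it can be evaluated by the recursion (\ref{recur}). Algorithm \ref{alg} takes short steps along $W$ until a test of Kantorovich type is passed.

\begin{algorithm}[!htbp]
\caption{(A curvature based Newton method, $n$ odd).}\label{alg}
\begin{algorithmic}[1]
\STATE Choose constants $h,\eta>0$ and a point $x_0\in\B$. Set $k:=0$.
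\WHILE{$F(x_k)\ne0$}
\STATE If $r(x_k)\le\eta\,s(x_k)^2$, set $d_k=-H(x_k)^{-1}F(x_k)$. Otherwise set $d_k=hW(x_k)$.
\STATE Set $x_{k+1}=(x_k+d_k)/\|x_k+d_k\|$ and $k:=k+1$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

We do not need the iterates to stay close to a trajectory of $V$. Instead we show that the map
\[
\Psi(x)=\frac{x+hW(x)}{\|x+hW(x)\|}
\]
itself expands the measure with density $\rho=r^{-2N}$.

\begin{lemma}\label{lem:expand}
There is $h_0=h_0(m,n)>0$ such that, for $0<h\le h_0$, the map $\Psi$ is a diffeomorphism of $\B$, and every measurable $\psi\ge0$ satisfies
\begin{equation}\label{dsum}
\sum_{k=0}^\infty\E(\psi\circ\Psi^k)\le\frac2h\,\E(\rho\psi).
\end{equation}
\end{lemma}

\begin{proof}
Each term of (\ref{W}) has degree at least $N+1$ in $F$. Hence $\|W\|=O(r^{N+1})$ and $\|\nabla W\|=O(r^N)$. The Euclidean derivative of $W$ along $w\in x^\perp$ is $\nabla_wW-(W^Tw)x$. So, for $h\le1$, the Jacobian determinant of $\Psi$ is
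\begin{equation}\label{jac}
J=\frac{1}{(1+h^2\|W\|^2)^{n/2}}\det\begin{pmatrix}1&-hW^T\\hW&I+h\nabla W\end{pmatrix}=1+h\Div W+O(h^2r^{2N}).
\end{equation}
For small $h$ it is positive. Then $\Psi$ is a covering map of the simply connected sphere, hence a diffeomorphism. It fixes every point outside $\Omega$, so it maps $\Omega$ onto itself.

Fix $x\in\Omega$ and let $y(t)=(x+tW(x))/\|x+tW(x)\|$ for $0\le t\le h$. We have $y'(0)=W(x)$, $\|y'\|\le\|W(x)\|$ and $\|y''\|\le2\|W(x)\|^2$. For small $h$ it follows that $r(y(t))\ge r(x)/2$. The first and second derivatives of $\rho$ are $O(r^{-2N-1})$ and $O(r^{-2N-2})$. Hence $(\rho\circ y)''=O(1)$, and
\[
\rho\circ\Psi=\rho+h\,W^T\nabla\rho+O(h^2),\qquad W^T\nabla\rho=O(r^{-N}).
\]
We multiply by (\ref{jac}) and use $\Div(\rho W)=\Div V=1$ to get
\[
(\rho\circ\Psi)\,J=\rho+h+O(h^2)
\]
uniformly on $\Omega$. Since $J=1+O(h)$, for small $h$ we obtain
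\begin{equation}\label{expand}
\rho+\tfrac h2J\le(\rho\circ\Psi)\,J .
\end{equation}

Let $I_k=\E\big(\rho\cdot(\psi\circ\Psi^k)\big)$. We may assume that $I_0$ is finite. Multiplying (\ref{expand}) by $\psi\circ\Psi^{k+1}$, integrating and changing variables gives $I_{k+1}+\frac h2\E(\psi\circ\Psi^k)\le I_k$. Summing over $k$ proves (\ref{dsum}).
\end{proof}

The local part is of a standard kind; compare \cite{DPM03,JWN18,LBX22}. We need in addition that the test, once passed, is passed forever.

\begin{lemma}\label{lem:local}
There is $\eta_0=\eta_0(m,n)>0$ with the following property. Let $0<\eta\le\eta_0$, and suppose that the test in step 3 holds at $x_K$. Then it holds at all later iterates, $r(x_{k+1})\le r(x_k)/8$ for $k\ge K$, and $\sum_{k\ge K}\|d_k\|\le\frac14$. The iterates stop at, or converge quadratically to, a nondegenerate $Z$-eigenvector.
\end{lemma}

\begin{proof}
Let $d$ be the Newton direction at $x$, with $\|d\|\le1$, and let $x^+=(x+d)/\|x+d\|$. Then $\|x^+-x\|\le\|d\|$ and $x^+=x+d+O(\|d\|^2)$, so
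\[
Q_xF(x^+)=F(x)+H(x)d+O(\|d\|^2)=O(\|d\|^2).
\]
Since $F(x^+)$ is orthogonal to $x+d$, we also have $x^TF(x^+)=-d^TQ_xF(x^+)$. Therefore $r(x^+)\le C\|d\|^2$ with $C=C(m,n)$. The number $s(x)$ is the $N$-th largest singular value of the $n\times n$ matrix $Q_xF'(x)Q_x$. So, enlarging $C$, we may assume that $s\le C$ and that $s$ is $C$-Lipschitz.

Put $\eta_0=1/(8C)$ and $\omega=r/s^2$. If $\omega(x)\le\eta$, then $\|d\|\le r(x)/s(x)=\omega(x)s(x)\le\frac18$, and
\[
s(x^+)\ge(1-C\omega(x))s(x),\qquad r(x^+)\le\frac{Cr(x)^2}{s(x)^2}\le\frac{r(x)}8,\qquad\omega(x^+)\le\frac{\omega(x)}2 .
\]
By induction $\omega(x_{K+j})\le2^{-j}\eta$. It follows that $\sum_{k\ge K}\|d_k\|\le2C\eta\le\frac14$ and that $s(x_k)\ge\frac34s(x_K)>0$ for $k\ge K$. So the iterates converge to a nondegenerate eigenvector $\bar x$. Near $\bar x$ the quantities $r(x)$ and $\|x-\bar x\|$ are comparable, and the bound $r(x^+)\le Cr(x)^2/s(x)^2$ gives the quadratic rate.
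\end{proof}

In the next theorem, a sequence that stops is continued as a constant sequence.

\begin{theorem}\label{th:alg}
Let $n$ be odd, $0<h\le h_0(m,n)$ and $0<\eta\le\eta_0(m,n)$. Let $\A\in\R^{[m,n]}$ satisfy $\sum a_{i_1\ldots i_m}^2\le1$. For almost every $x_0\in\B$, the sequence generated by Algorithm \ref{alg} converges to a $Z$-eigenvector $\bar x$ of $\A$. If $\bar x$ is nondegenerate, then all but finitely many steps are unit Newton steps, and the convergence is quadratic. Moreover, for a uniformly distributed $x_0$,
\begin{equation}\label{bounds}
\E\sum_{k\ge0}\|x_{k+1}-x_k\|\le\pi D+\frac14,\qquad \E\sum_{k\ge0}\|F(x_k)\|^{2n-2}\le\frac4h .
\end{equation}
\end{theorem}

\begin{proof}
Let $y_k=\Psi^k(x_0)$, so that $\|y_{k+1}-y_k\|\le h\|W(y_k)\|$. We apply (\ref{dsum}) with $\psi=h\|W\|$ and with $\psi=r^{2N}$. By Lemma \ref{lem:crofton},
\[
\E\sum_k\|y_{k+1}-y_k\|\le2\,\E\|V\|\le\pi D,\qquad\E\sum_kr(y_k)^{2N}\le\frac2h .
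\]
For almost every $x_0$ both sums are finite, so $y_k$ converges to a zero of $F$.

We have $x_k=y_k$ up to and including the first index $K$ at which the test holds. If there is no such index, then $x_k=y_k$ for all $k$. In this case the limit is degenerate, because $s(x_k)^2<r(x_k)/\eta\to0$. If $K$ exists, Lemma \ref{lem:local} gives the asserted convergence. It also shows that the steps from $x_K$ on have total length at most $\frac14$, and that $\sum_{k>K}r(x_k)^{2N}\le r(y_K)^{2N}$. This proves (\ref{bounds}).
\end{proof}

In dimension three, no direction other than (\ref{newton}) is ever used.

\begin{corollary}\label{cor:alg}
Let $n=3$ in Theorem \ref{th:alg}. For almost every $x_0$, the Newton direction exists at every iterate, and Algorithm \ref{alg} is the iteration $x_{k+1}=x_k(\alpha_k)$ of (\ref{newton}) with
\[
\alpha_k=\begin{cases}1,&\mbox{if }\|F(x_k)\|\le\eta\,s(x_k)^2,\\ h\,\|F(x_k)\|^2\det H(x_k),&\mbox{otherwise.}\end{cases}
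\]
\end{corollary}

\begin{proof}
By (\ref{Vlow}), $W=r^2\det(H)\,d$ wherever $d$ exists. Integrating Lemma \ref{lem:div} over $\B$ gives $2\,\E\det H=\E\,r^2>0$. So the analytic function $\det H$ vanishes only on a null set. Since $\Psi$ is a diffeomorphism, almost every orbit of $\Psi$ avoids this set. Once the test is passed, $H$ stays nonsingular by the proof of Lemma \ref{lem:local}.
\end{proof}

\section{Examples}\label{sec:ex}

Both examples have $n=3$, and subscripts on $x$ denote coordinates.

\vspace{2mm}
\noindent{\bf Example 1.} (Sharpness of the bounds.) Write $x_3=\cos\vartheta$. Let $a$ and $b$ be the Chebyshev polynomials given by $a(x_3)=\cos((m-1)\vartheta)$ and $b(x_3)=\sin((m-1)\vartheta)/\sin\vartheta$. They have the degrees and parities of $x_3^{m-1}$ and $x_3^{m-2}$. Homogenizing with powers of $x^Tx$, we obtain a non-symmetric tensor of order $m$ with
\[
\A x^{m-1}=a(x_3)\,e_3+b(x_3)\,x\times e_3,\qquad x\in\B .
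\]
Let $Rw=x\times w$ be the quarter turn of $x^\perp$, and let $F_0=Q_xe_3$. Then $F=(aI+bR)F_0$. The number $(a+ib)e^{-i(m-1)\vartheta}$ has positive real part. So the only eigenvectors are $\pm e_3$, and $a+ib$ has a smooth argument $\beta(\vartheta)$ with $|\beta-(m-1)\vartheta|\le\pi/2$.

Since $\adj H=-RH^TR$, we have $V=R\,(H^TRF/r^2)$. The inner product of the vector in brackets with $w$ is the rate at which $F$ turns along $w$. Passing from $F_0$ to $F$ therefore adds $\nabla\beta$ to this vector. As $\nabla F_0=-x_3I$, we get
\[
V=\frac{x_3F_0}{1-x_3^2}+R\nabla\beta .
\]
The two terms are orthogonal, and the flow satisfies $\dot x_3=x_3$. Hence $\tau=-\log|x_3|$ and $\E\,\tau=1$. All backward trajectories exist for all time, so (\ref{occup}) is an equality, and
\[
\E\,L=\E\|V\|\ge\frac12\int_0^\pi\beta'\sin\vartheta\,d\vartheta=-\frac12\int_0^\pi\beta\cos\vartheta\,d\vartheta\ge m-1-\frac\pi2 .
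\]
Thus for $n=3$ the first bound of Theorem \ref{th:flow} is attained, and the second has the right order in $m$. The equator is invariant, so ``almost every'' cannot be replaced by ``every''.

\vspace{2mm}
\noindent{\bf Example 2.} (The Newton direction must sometimes be reversed.) For $m\ge3$, let $\A$ be the symmetric tensor with
\[
\phi(x)=x_1x_3^{m-1}+\frac m2x_2^2x_3^{m-2}+mx_1^3x_3^{m-3}.
\]
At $e_3$ we have $F=e_1$ and $H=\mathrm{diag}(0,m)$, so the gradient $HF$ of $\theta$ on $\B$ vanishes. The Hessian of $\theta$ on $\B$ has the entries $(H^2)_{ij}+\nabla_iH_{1j}$, and it is diagonal by the symmetry $x_2\mapsto-x_2$. Differentiating along the circle $x_2=0$ gives $\nabla_1H_{11}=3m+2$ and $\nabla_1H_{22}=-m$. Then (\ref{ricci}) gives $\nabla_2H_{12}=1-m$. So the Hessian is $\mathrm{diag}(3m+2,\,m^2-m+1)$, and $e_3$ is a strict local minimizer of $\theta$ on $\B$ with $\theta=\frac12$.

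The function $\theta$ cannot increase along a path whose velocity is a nonnegative multiple of $d$. Hence no such path starting near $e_3$ reaches an eigenvector. By Corollary \ref{cor:three}, almost every Newton curve climbs out of this well. Local minimizers of this kind were observed numerically in \cite{JWN18}. They are consistent with \cite[Lemma 3.1]{LBX22}, which concerns the unconstrained gradient of $\theta$.

\section{Conclusion}\label{sec:con}

For symmetric tensors, the curves of the feasible Newton direction always lead almost every point to a $Z$-eigenvector exactly when $m=2$ or $n\le3$. In dimension three this holds for all tensors, because the curvature of the sphere makes the rescaled Newton flow expand area. The corrected field (\ref{Vsum}) extends the mechanism to every odd dimension. In those dimensions, and for almost every initial point, Algorithm \ref{alg} provides the method for non-symmetric tensors asked for in \cite{LBX22}.

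Some limitations remain. The first phase of Algorithm \ref{alg} takes very short steps, the bound $D$ is exponential in $n$ for $m\ge3$, and we have not tested the method numerically. Theorem \ref{th:fail} concerns curves, and an iteration with long steps may jump out of the trap. Finally, if $m$ and $n$ are both even, a non-symmetric tensor need not have a $Z$-eigenpair \cite[Example 2.4]{CS13}. If $n$ is even and $m$ is odd, one always exists \cite[Corollary 2.3]{CS13}, but our construction does not cover this case.

\begin{thebibliography}{99}

\bibitem{BFF20} M. A. A. Bortoloti, T. A. Fernandes and O. P. Ferreira, On the globalization of Riemannian Newton method, arXiv:2008.06557.

\bibitem{Br72} F. H. Branin, Widely convergent method for finding multiple solutions of simultaneous nonlinear equations, \emph{IBM J. Res. Develop.} 16 (1972), 504--522.

\bibitem{Bre72} R. P. Brent, On the Davidenko--Branin method for solving simultaneous nonlinear equations, \emph{IBM J. Res. Develop.} 16 (1972), 434--436.

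\bibitem{CS13} D. Cartwright and B. Sturmfels, The number of eigenvalues of a tensor, \emph{Linear Algebra Appl.} 438 (2013), 942--952; arXiv:1004.4953.

\bibitem{CHZ16} L. Chen, L. Han and L. Zhou, Computing tensor eigenvalues via homotopy methods, \emph{SIAM J. Matrix Anal. Appl.} 37 (2016), 290--319.

\bibitem{Ch44} S.-S. Chern, A simple intrinsic proof of the Gauss--Bonnet formula for closed Riemannian manifolds, \emph{Ann. of Math.} 45 (1944), 747--752.

\bibitem{CMY78} S.-N. Chow, J. Mallet-Paret and J. A. Yorke, Finding zeroes of maps: homotopy methods that are constructive with probability one, \emph{Math. Comp.} 32 (1978), 887--899.

\bibitem{DPM03} J.-P. Dedieu, P. Priouret and G. Malajovich, Newton's method on Riemannian manifolds: covariant alpha theory, \emph{IMA J. Numer. Anal.} 23 (2003), 395--419.

\bibitem{HS79} M. W. Hirsch and S. Smale, On algorithms for solving $f(x)=0$, \emph{Comm. Pure Appl. Math.} 32 (1979), 281--312.

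\bibitem{JWN18} A. Jaffe, R. Weiss and B. Nadler, Newton correction methods for computing real eigenpairs of symmetric tensors, \emph{SIAM J. Matrix Anal. Appl.} 39 (2018), 1071--1094; arXiv:1706.02132.

\bibitem{KM11} T. G. Kolda and J. R. Mayo, Shifted power method for computing tensor eigenpairs, \emph{SIAM J. Matrix Anal. Appl.} 32 (2011), 1095--1124.

\bibitem{KLL17} Y.-C. Kuo, W.-W. Lin and C.-S. Liu, Continuation methods for computing Z-/H-eigenpairs of nonnegative tensors, arXiv:1702.05841.

\bibitem{LBX22} D.-H. Li, X. Bai and J. Xu, Feasible Newton's methods for symmetric tensor $Z$-eigenvalue problems, arXiv:2203.06842.

\bibitem{Lim05} L.-H. Lim, Singular values and eigenvalues of tensors: a variational approach, \emph{Proc. IEEE CAMSAP} (2005), 129--132.

\bibitem{MA03} R. Mahony and P.-A. Absil, The continuous-time Rayleigh quotient flow on the sphere, \emph{Linear Algebra Appl.} 368 (2003), 343--357.

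\bibitem{Qi05} L. Qi, Eigenvalues of a real supersymmetric tensor, \emph{J. Symbolic Comput.} 40 (2005), 1302--1324.

\bibitem{Ra01} A. Rantzer, A dual to Lyapunov's stability theorem, \emph{Systems Control Lett.} 42 (2001), 161--168.

\bibitem{Re73} R. C. Reilly, Variational properties of functions of the mean curvatures for hypersurfaces in space forms, \emph{J. Differential Geom.} 8 (1973), 465--477.

\bibitem{Sm76} S. Smale, A convergent process of price adjustment and global Newton methods, \emph{J. Math. Econom.} 3 (1976), 107--120.

\bibitem{VM08} U. Vaidya and P. G. Mehta, Lyapunov measure for almost everywhere stability, \emph{IEEE Trans. Automat. Control} 53 (2008), 307--323.

\end{thebibliography}

\end{document}
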